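# Where the optimal transport cost is subdifferentiable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the pairs of marginals at which the optimal transport cost has an algebraic subgradient, the condition on which Léonard's extended saddle-point method rests. For a finite continuous cost $c$, they are the pairs having Kantorovich potentials with $|\varphi\oplus\psi|\le K(1+c)$ for some $K$. For $c=d^p$, $p>1$, on a proper geodesic space, they are the pairs whose optimal plans extend to the whole space with bounded displacement.

Bounded displacement of the plan itself is not enough, and the loss incurred by extending it detects the geometry of the space. For connected supports of size $n$, this loss is bounded exactly in quasi-trees and is $O(\log n)$ exactly in Gromov hyperbolic spaces. In every other space it has order $n^{1/p}$ along a subsequence. Without connectedness, a power loss occurs even in a tree.

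**Contents.** 1. Introduction. 2. General costs. 3. Application to powers of a distance. 4. Proofs of the results of Section 2. Appendix A. A reminder about cyclical monotonicity. Appendix B. Detours in geodesic spaces.

## 1. Introduction

This paper has two purposes.

- The first is to describe, for a general cost, the marginals at which the transport cost has a subgradient. No continuity is asked of the subgradient.
- The second is to make this description geometric when the cost is a power of a distance. This yields transport characterizations of quasi-trees and of hyperbolic spaces.

### The transport cost and its subgradients

Let $A,B$ be Polish spaces and let $c:A\times B\to[0,\infty]$ be lower semicontinuous. For probability measures $\mu$ on $A$ and $\nu$ on $B$, let $\mathcal T(\mu,\nu)$ be the minimum of $\int c\,d\pi$ over their couplings. A minimizer of finite cost is an *optimal plan*.

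**Definition 1.1.** A pair $(\mu,\nu)$ with $\mathcal T(\mu,\nu)<\infty$ belongs to $\operatorname{diffdom}\mathcal T$ if some linear form $\omega$ on pairs of finite signed measures satisfies
$$\mathcal T(\mu',\nu')\ge \mathcal T(\mu,\nu)+\omega(\mu'-\mu,\nu'-\nu)$$
for all probability measures $\mu',\nu'$.

Léonard [L1] proposed this condition as a substitute for constraint qualifications. He works on a larger space of marginals, and a subgradient in his sense gives one in the sense above. Section 3 of [L1] asserts that every pair of finite cost satisfies the condition. It also asserts that every optimal plan has potentials with $|\varphi\oplus\psi|\le c$. Both assertions fail, already for two Gaussian laws on the line (Examples 3.6). We therefore ask: *what is $\operatorname{diffdom}\mathcal T$?*

### Earlier results

For finite costs, optimality is equivalent to the existence of measurable $[-\infty,\infty)$-valued potentials with the one-sided bound $\varphi\oplus\psi\le c$ [ST, BGMS]. These potentials need not be integrable [BS]. For costs with infinite values they need not exist, and their existence is characterized by robust optimality [BGMS] or by a truncation of the cost [BLS1].

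A two-sided bound reappears in [L2], but only for approximate potentials and with a constant depending on the accuracy. In [BLS2], generalized dual maximizers are obtained by restricting the perturbations to those dominated by a reference plan, and then taking a projective limit. These results do not identify $\operatorname{diffdom}\mathcal T$, and we know of no work that does.

### The new results

Let $(X,d)$ be a geodesic space which is *proper*, meaning that closed balls are compact. Take $A=B=X$ and $c=d^p$ with $p>1$. For a nonempty cyclically monotone set $\Gamma\subset X\times X$, define its *displacement* and its *extension radius* by
$$|\Gamma|=\sup_\Gamma d,\qquad \rho(\Gamma)=\inf|\overline\Gamma| .$$
The infimum is over the cyclically monotone sets $\overline\Gamma\supset\Gamma$ whose two projections are all of $X$. For an optimal plan, $|\pi|$ and $\rho(\pi)$ refer to its support.

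Let $\rho_X(n)$ be the supremum of $\rho(\pi)$ over the optimal plans with $|\pi|\le1$ whose first marginal has a connected support covered by $n$ closed unit balls. The main results are collected in the following theorem.

**Theorem 1.2.**

(a) *Let $\pi$ be an optimal plan for $(\mu,\nu)$. Then $(\mu,\nu)\in\operatorname{diffdom}\mathcal T$ if and only if $\rho(\pi)<\infty$. This happens if and only if $\pi$ has potentials with $|\varphi\oplus\psi|\le K(1+c)$ for some $K$.*

(b) *Exactly one of the following holds.*

- *$X$ is quasi-isometric to a tree, and $\rho_X$ is bounded.*
- *$X$ is Gromov hyperbolic but not quasi-isometric to a tree, and $\rho_X(n)$ is unbounded and $O(\log n)$.*
- *$X$ is not hyperbolic, and $0<\limsup_n n^{-1/p}\rho_X(n)<\infty$.*

(c) *If $X$ is not quasi-isometric to a tree, some optimal plan of bounded displacement has its marginals outside $\operatorname{diffdom}\mathcal T$. Such plans also exist on certain trees. They do not exist on $\mathbb R$.*

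**Remarks.**

a. A *monotone* subset of $\mathbb R^d\times\mathbb R^d$ extends with no increase of displacement: use Minty's parametrization, Kirszbraun's theorem and the projection onto a ball. See [Ci] for related results. For *cyclically* monotone sets of $n$ pairs in the plane, we find that the sharp loss is $\sqrt n$ (Theorem 3.2 with $p=2$). Cyclically monotone interpolation with control of the range, rather than of the displacement, is studied in [BCHM].

b. Connectedness is the usual hypothesis for uniqueness of potentials [SHM, Fo]. It cannot be removed from (b), by Theorem 3.5. We do not determine which quasi-trees carry plans as in (c).

### The strategy

A subgradient defines a positive linear form on a Banach lattice, and such a form is automatically bounded. This produces the lower bound on $\varphi\oplus\psi$. Along geodesics, the lower bound turns into a Lipschitz bound. On a connected support, the steepest potentials that a plan can force are described by a chain distance, which we estimate by means of detours around balls.

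### Outline of the paper

Section 2 states the results for general costs. Section 3 treats powers of a distance. The general results are proved in Section 4, and the appendices recall the classical facts that we use.

### Notation

We write $\varphi\oplus\psi(a,b)=\varphi(a)+\psi(b)$. *Potentials of a set* $\Gamma$ are $[-\infty,\infty)$-valued functions with $\varphi\oplus\psi\le c$ everywhere and equality on $\Gamma$. For a finite continuous cost, potentials of a plan are potentials of its support. In $X$, $B(x,r)$ is an open ball, $[x,y]$ is a geodesic, and $d_1=\max(1,d)$.

## 2. General costs

Let $\mathcal M_c$ be the Banach space of signed measures $\gamma$ on $A\times B$ with $\|\gamma\|=\int(1+c)\,d|\gamma|<\infty$. Let $T\gamma$ be the pair of marginals of $\gamma$.

Suppose that $\mathcal T(\mu,\nu)<\infty$. Define $K(\mu,\nu)$ as the least $K\ge0$ such that
$$\int c\,d\gamma+K\|\gamma^-\|\ge\mathcal T(\mu,\nu)\quad\text{for all }\gamma\in\mathcal M_c\text{ with }T\gamma=(\mu,\nu),\tag{2.1}$$
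and put $K(\mu,\nu)=\infty$ if there is none. This is the smallest tax on negative mass under which signed plans bring no gain.

**Theorem 2.1 (Subgradients and two-sided potentials).** *Let $\pi$ be an optimal plan for $(\mu,\nu)$.*

(a) *$(\mu,\nu)\in\operatorname{diffdom}\mathcal T$ if and only if $K(\mu,\nu)<\infty$.*

(b) *Suppose that $c$ is finite and continuous, and let $0\le K<\infty$. Then $K(\mu,\nu)\le K$ if and only if $\pi$ has real-valued Borel potentials with*
$$0\le c-\varphi\oplus\psi\le K(1+c)\quad\text{everywhere.}\tag{2.2}$$

The exact bound asserted in [L1] has the following scope.

**Proposition 2.2.** *Let $c$ be finite and continuous. Every optimal plan has potentials with $|\varphi\oplus\psi|\le c$ if and only if $c(a,b)\le c(a,b')+c(a',b')+c(a',b)$ for all $a,a',b,b'$.*

**Remark.** Statement (b) does not extend to all lower semicontinuous costs. In [BLS2, Example 2.3], the cost is finite only on the diagonal and on the graph of an irrational rotation. The uniform plans on these two sets have equal cost, and their average has no measurable potentials. By unique ergodicity their difference spans $\ker T$, so $K(\mu,\nu)=0$.

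## 3. Application to powers of a distance

From here to the end of the section, $X$ is a proper geodesic space and $c=d^p$ with $p>1$.

### 3.1. Statement of the results

For $r>0$, let $h_r(t)=t^p$ if $t\le r$ and $h_r(t)=r^p+pr^{p-1}(t-r)$ otherwise. For $p=2$ this is Huber's cost, whose transport problem is studied in [CG].

**Theorem 3.1 (The extension radius).**

(a) *For a nonempty cyclically monotone $\Gamma$ and $r>0$, the following are equivalent:*

- (i) *$\Gamma$ lies in a cyclically monotone set with full projections and displacement at most $r$;*
- (ii) *$\Gamma$ has $pr^{p-1}$-Lipschitz potentials;*
- (iii) *$|\Gamma|\le r$ and $\Gamma$ is cyclically monotone for the cost $h_r(d)$.*

(b) *Every optimal plan $\pi$ for $(\mu,\nu)$ satisfies*
$$2^{-p/(p-1)}\rho(\pi)^p\le K(\mu,\nu)\le 2+2p\,\rho(\pi)^p .$$

**Theorem 3.2 (Finite sets).** *If $\Gamma$ consists of $n$ pairs, then $\rho(\Gamma)\le n^{1/p}|\Gamma|$. In the Euclidean plane, for each $n\ge2$, equality holds for some $\Gamma$ with $|\Gamma|=1$. On $\mathbb R$, $\rho(\Gamma)=|\Gamma|$ for every $\Gamma$.*

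Call $E\subset X$ *undistorted* if, for some $D\geq 1$, any $x,y\in E$ are joined by a chain in $E$ with at most $D\,d_1(x,y)$ steps, each of length at most $D$. Set
$$\delta_E(x,y)=\inf\sum_i d_1(x_i,x_{i+1})^p,\qquad \sigma(E)=\sup_{x,y\in E}\frac{\delta_E(x,y)}{d_1(x,y)},$$
where the infimum is over the finite chains from $x$ to $y$ in $E$. Similar chain distances appear in [HN, Wo].

**Theorem 3.3 (Connected supports).** *Let $\mu$ have connected support $E$.*

(a) *$E$ is undistorted if and only if every optimal plan with first marginal $\mu$ and bounded displacement has its marginals in $\operatorname{diffdom}\mathcal T$.*

(b) *The supremum $\rho_\mu$ of $\rho(\pi)$ over those of these plans with $|\pi|\le1$ satisfies*
$$\frac1p\Big(\frac{\sigma(E)}4-1\Big)\le\rho_\mu^{\,p-1}\le 2^{p+1}\sigma(E)+1 .$$

**Theorem 3.4 (Three regimes).**

(a) *Always $\rho_X(n)=O(n^{1/p})$. If $X$ is hyperbolic, $\rho_X(n)=O(\log n)$. If $X$ is a quasi-tree, $\rho_X$ is bounded.*

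(b) *If $X$ is not a quasi-tree, $\rho_X$ is unbounded. If $X$ is not hyperbolic, $\limsup n^{-1/p}\rho_X(n)>0$. In the hyperbolic plane, $\rho_X(n)\asymp\log n$.*

(c) *If $X$ is not a quasi-tree, some optimal plan has $|\pi|\le1$ and $\rho(\pi)=\infty$.*

**Theorem 3.5 (Disconnected supports in a tree).** *For every $p>1$ there are a proper metric tree $X$, a number $\beta>0$ and finite cyclically monotone sets $\Gamma_k$ such that*
$$|\Gamma_k|\le1,\qquad \#\Gamma_k\to\infty,\qquad\rho(\Gamma_k)\ge(\#\Gamma_k)^\beta .$$
*This tree carries an optimal plan with $|\pi|\le1$ and $\rho(\pi)=\infty$.*

Together with Theorem 2.1, these statements contain Theorem 1.2.

**Examples 3.6.**

1. Convex subsets of $\mathbb R^d$ are undistorted. So, for $p=2$, two nondegenerate Gaussian laws form a pair in $\operatorname{diffdom}\mathcal T$ exactly when their covariances agree.
2. The planar region $E=\{x_2\le x_1^2\}$ is distorted, because a chain with bounded steps from $(-t,t^2)$ to $(t,t^2)$ needs order $t^2$ steps. Every $\mu$ with support $E$ is therefore the first marginal of an optimal plan of bounded displacement for which no subgradient exists.

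### 3.2. Proofs of Theorems 3.1 and 3.2

Put $L=pr^{p-1}$.

• *Proof of Theorem 3.1(a).* (i)⇒(ii). Potentials of the larger set are finite everywhere. Given $x$, choose a pair $(x,y)$ in that set. For every $x'$,
$$\varphi(x')-\varphi(x)\le d(x',y)^p-d(x,y)^p\le(r+d(x,x'))^p-r^p .$$
Subdividing geodesics shows that $\varphi$ is $L$-Lipschitz. The same holds for $\psi$.

(ii)⇒(iii). If $d(x,y)=t>r$, take $z\in[x,y]$ at distance $r$ from $y$. Comparing $\varphi(x)$ with $\varphi(z)$ gives $\varphi(x)+\psi(y)\le L(t-r)+r^p=h_r(t)<t^p$. So $|\Gamma|\le r$, and $\varphi,\psi$ are potentials for $h_r(d)$.

(iii)⇒(i). Take conjugate potentials of $\Gamma$ for $h_r(d)$. They are $L$-Lipschitz, since this cost is. In the formula $\varphi(x)=\inf_y[h_r(d(x,y))-\psi(y)]$, moving a distant $y$ towards $x$ until $d(x,y)=r$ does not increase the bracket. By properness the infimum is attained with $d(x,y)\le r$, and likewise for $\psi$. As $h_r(d)\le c$, the set $\{d\le r,\ \varphi\oplus\psi=c\}$ satisfies (i). ∎

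Since $h_r(t)\ge r^{p-1}t$ for $t\ge r$, condition (iii) gives a useful test.

**Lemma 3.7.** *If $\Gamma$ has potentials with $\varphi(x)+\psi(y)\le r^{p-1}d(x,y)$ whenever $d(x,y)>r$, then $\rho(\Gamma)\le r$.*

• *Proof of Theorem 3.1(b).* Suppose that (2.2) holds with $K>0$. Then $\varphi(z)+\psi(z)\ge-K$ for all $z$. Cut a geodesic $[x,y]$ of length $t>0$ into $k=\lceil tK^{-1/p}\rceil$ equal pieces. Summing over them,
$$\varphi(x)+\psi(y)\le k(t/k)^p+(k-1)K\le2K^{1-1/p}\,t .$$
Lemma 3.7 and Theorem 2.1 give the first inequality.

Now let $r>\rho(\pi)$ and use the potentials constructed in (iii)⇒(i). Given $x,y$ at distance $t$, choose $y'$ with $d(x,y')\le r$ and $\varphi(x)+\psi(y')\ge0$. Then $\varphi(x)+\psi(y)\ge-L(r+t)$. By Young's inequality,
$$c(x,y)-\varphi(x)-\psi(y)\le 2t^p+(2p-1)r^p .$$
This gives the second inequality. ∎

*Proof of Theorem 3.2.* Let $r>n^{1/p}|\Gamma|$ and rematch the $n$ pairs by any permutation. If a new pair has length at least $r$, its $h_r$-cost alone exceeds the original total. Otherwise the costs $h_r(d)$ and $d^p$ agree on all pairs involved. So (iii) holds.

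On $\mathbb R$, a cyclically monotone set is nondecreasing. It is therefore cyclically monotone for every convex function of $x-y$, and (iii) holds for all $r>|\Gamma|$.

In the plane, choose $\alpha\in(0,\pi/n)$ with $\sin n\alpha=n^{1/p}\sin\alpha$. Put $x_k=e^{2ik\alpha}/(2\sin\alpha)$ for $0\le k\le n$. The function $u\mapsto\log\sin(\alpha e^u)$ is concave on $[0,\log n]$, because $x\cot x$ decreases on $(0,\pi)$. Hence
$$|x_j-x_k|=\frac{\sin(|j-k|\alpha)}{\sin\alpha}\ge|j-k|^{1/p},$$
with equality when $|j-k|$ is $1$ or $n$. Thus $\Gamma=\{(x_k,x_{k-1})\}_{1\le k\le n}$ has the potentials $\varphi(x_k)=-\psi(x_k)=k$, extended by $-\infty$.

Rematch $x_n$ with $x_0$ and each other source with itself. If $1\le r<n^{1/p}$, the new $h_r$-cost is $h_r(n^{1/p})<n$, so (iii) fails. ∎

### 3.3. Proof of Theorem 3.3

For $f:E\to\mathbb R$, put $\|f\|_E=\sup|f(x)-f(y)|/d_1(x,y)^p$. Testing with $f=\delta_E(\cdot,y)$ shows that
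$$\delta_E(x,y)=\max\{f(x)-f(y):\|f\|_E\le1\}.\tag{3.1}$$
Note also that if $\pi$ has bounded displacement, the first projection of its support is closed, by properness. It therefore equals $\operatorname{supp}\mu$.

**Lemma 3.8.** *Let $E=\operatorname{supp}\mu$, not necessarily connected, and let $\|f\|_E\le1$. There is an optimal plan $\pi$ with first marginal $\mu$ and $|\pi|\le1$ with the following property. For all its potentials, $\varphi-f/4$ has oscillation at most $1$ on each connected subset of $E$.*

*Proof.* Let $N$ be a maximal $\frac12$-separated subset of $E$. It is locally finite. For $x\in E$, put
$$u(x)=\inf_{y\in N}\,[\,d(x,y)^p+f(y)/4\,].$$
Subtract $f(x)/4$ from the bracket. The result is always at least $-\frac14$. It is less than $\frac34$ when $d(x,y)\le\frac12$, and more than $\frac34$ when $d(x,y)>1$. So the infimum is attained, all minimizers lie within distance $1$ of $x$, the function $u$ is continuous, and $-\frac14\le u-f/4\le\frac34$.

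Let $\pi$ be the image of $\mu$ under $x\mapsto(x,\tau(x))$, where $\tau$ is a Borel choice of minimizer. Its support lies in the closed set $\{(x,y)\in E\times N:u(x)-f(y)/4=d(x,y)^p\}$. So $\pi$ is optimal and $|\pi|\le1$.

The sets $E_y=\{x:(x,y)\in\operatorname{supp}\pi\}$, $y\in N$, form a locally finite closed cover of $E$. For any potentials of $\pi$, $\varphi-u$ is constant on each $E_y$. It is therefore locally constant on $E$. ∎

• *Proof of (b).* Let $|\pi|\le R$ with $R\ge1$. Take potentials equal to $-\infty$ off the projections of the support. As in the proof of Theorem 3.1, $\varphi(x')-\varphi(x)\le(R+d(x,x'))^p$ on $E$, so $\|\varphi\|_E\le(2R)^p$. If $x\in E$, $(x',y)\in\operatorname{supp}\pi$ and $t=d(x,y)>R$, then
$$\varphi(x)+\psi(y)\le(2R)^p\delta_E(x,x')+R^p\le R^p(2^{p+1}\sigma(E)+1)\,t .$$
Lemma 3.7 yields
$$\rho(\pi)^{p-1}\le R^p(2^{p+1}\sigma(E)+1).\tag{3.2}$$

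Conversely, if the plan of Lemma 3.8 has $L$-Lipschitz potentials, then
$$f(x)-f(y)\le4(L+1)\,d_1(x,y)\quad\text{on }E .\tag{3.3}$$
With (3.1), this gives the lower bound.

• *Proof of (a).* If $E$ is undistorted, then $\sigma(E)\le D^{p+1}$, and (3.2) applies.

For the converse, (3.3) holds for each $f$ with $\|f\|_E\le1$, with a constant depending on $f$. The functions with $\|f\|_E<\infty$, modulo constants, form a Banach space. The uniform boundedness principle and (3.1) give $\sigma=\sigma(E)<\infty$.

Choose $D\ge\sigma+1$ with $D^{p-1}\ge4\sigma$. A step of length $t>D$ can be replaced by a chain of cost at most $t^p/2$, which saves more than $\frac12$. So a chain whose cost is within $\frac12$ of $\delta_E(x,y)$ has no such step. It has at most $\sigma d_1(x,y)+1\le D\,d_1(x,y)$ steps. ∎

### 3.4. Proof of Theorem 3.4

Every nonempty closed set is the support of a probability measure. By Theorem 3.3(b), parts (a) and (b) reduce to estimating $\sigma(E)$ for compact connected sets $E$ covered by $n$ closed unit balls.

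• *Proof of (a).* Any two points of $E$ are joined by a chain in $E$ with at most $n$ steps of length at most $2$. Hence
$$\delta_E\le\min(2^pn,d_1^p)\le(2^pn)^{1-1/p}d_1,$$
which is the first bound.

Suppose that all geodesics with endpoints in $E$ stay within distance $\Delta\ge1$ of $E$. If $d(x,y)>\Delta$, cut $[x,y]$ into $\lceil d(x,y)/\Delta\rceil$ equal pieces and move the division points to $E$. The steps then have length at most $3\Delta$. If $d(x,y)\le\Delta$, use one step. This gives $\sigma(E)\le2\cdot3^p\Delta^{p-1}$.

Now join consecutive points of the $n$-step chain by geodesics. If $X$ is $\delta$-hyperbolic, repeated bisection shows that $[x,y]$ stays within $\delta\lceil\log_2n\rceil$ of this path. So we may take $\Delta=1+\delta\lceil\log_2n\rceil$. In a quasi-tree, Proposition B.1(a) allows a constant $\Delta$.

• *Proof of (b).* Consider an $r$-detour, $r>1$, around a point $z$ of a geodesic $[x,y]$ (see Appendix B). Put $s=r^{1/p}$. Let $x'\in[x,z]$ and $y'\in[z,y]$ be at distance $s$ from $z$. Let $E_r$ be the image of the path formed by $[x',x]$, the detour and $[y,y']$.

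Define $f_r=(r-d(z,\cdot))^+$ on $[x',x]$, $f_r=-(r-d(z,\cdot))^+$ on $[y,y']$, and $f_r=0$ on the detour. Two points where $f_r$ has opposite signs are at least $2s$ apart, and the values differ by at most $2r\le(2s)^p$. For other pairs, the values differ by at most the distance. Thus
$$\|f_r\|_{E_r}\le1,\qquad f_r(x')-f_r(y')=2(r-s),\qquad d(x',y')=2s,\tag{3.4}$$
and $\sigma(E_r)\ge r^{1-1/p}-1$.

If $X$ is not a quasi-tree, $r$ can be arbitrarily large. If $X$ is not hyperbolic, the detour can moreover be taken of length at most $20r$, so that $O(r)$ unit balls cover $E_r$. Both facts are in Proposition B.1.

In the hyperbolic plane, let $E$ be a horocyclic arc parametrized by arclength $t\in[0,n]$. Distances on it are $2\operatorname{arsinh}(|t-t'|/2)$. The function $f(t)=\log^p(e^p+t)$ is increasing and concave, so $\|f\|_E$ is bounded independently of $n$. Its values at the two ends give $\sigma(E)\gtrsim\log^{p-1}n$.

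• *Proof of (c).* Fix $o\in X$. Starting from $R_1=1$, put $r_k=(2R_k)^{2p}$ and choose $R_{k+1}\ge2R_k$ with $E_{r_k}\subset B(o,R_{k+1})$. The sets $F_k=E_{r_k}\setminus B(o,2R_k)$ are disjoint, and their union $E$ is closed and nonempty.

Let $e_k$ be a point of $E_{r_k}$ nearest to $o$, and put $f=f_{r_k}-f_{r_k}(e_k)$ on $F_k$. Then $|f(x)|\le(2d(o,x))^p$. For $x\in F_k$ and $y\in F_j$ with $j<k$, we have $d(o,y)\le d(o,x)/2$. It follows that $\|f\|_E\le M:=2\cdot4^p$.

Apply Lemma 3.8 to $f/M$, and suppose that the resulting plan has $L$-Lipschitz potentials. If the $k$-th path meets the closed ball of radius $2R_k$ about $o$, cut it at its first and last visits. The two cut points are at most $4R_k$ apart. Each of the two outer pieces is a single point or a connected subset of $E$. So (3.4) gives
$$2(r_k-r_k^{1/p})\le(4R_k)^p+4M\big(2+L(2r_k^{1/p}+4R_k)\big).$$
This also holds if the path misses the ball. It is false for large $k$. ∎

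### 3.5. Proof of Theorem 3.5

We construct a sequence of points in a tree and a function $f$ with $|f(x)-f(y)|\le d(x,y)^p$, with equality for consecutive points. Along the sequence, $f$ rises by jumps of all sizes and falls only by very short steps. Nevertheless its net decrease stays bounded away from zero. This is reminiscent of Whitney's function [Wh].

In this subsection, $C$, $C_1$, $c_0$ and the constants in $O(\cdot)$ depend only on $p$. We use two small parameters $0<w\le\varepsilon$, and $\varepsilon$ is chosen first.

#### The tree

Take the binary tree whose vertices are the finite words in the letters $+$ and $-$, with root $o$. Put $\theta=1-w^2$. For $v$ of generation $k$, the edge from $v$ to $v\pm$ has sign $\pm$ and length $w\theta^k$. The *scale* of a point $z$ is $\lambda(z)=1-w\,d(o,z)$. It equals $\theta^k$ at generation $k$.

Let $g(o)=0$, and let $g$ have outward derivative $\pm p^p\lambda^{p-1}$ on edges of sign $\pm$. With $Z=p^{p-1}/w$, the function $g\pm Z\lambda^p$ is constant along each run of edges of sign $\pm$.

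Each vertex $v$ emits two *rays*. The ray $R_v^+$ takes one edge of sign $-$ and then only edges of sign $+$. The ray $R_v^-$ does the opposite. An edge is the first edge of one ray and a later edge of at most one other, so it lies on at most two rays.

#### The tips

Set
$$Q(D)=(D+p-1)^p-p^pD,\qquad t_0=1+\varepsilon,\qquad\kappa=Q'(t_0),$$
$$\chi(t)=\tfrac12Q(t_0)+\kappa\,(t-t_0/2).$$
We have $Q(1)=Q'(1)=0$ and $Q''>0$. Hence $0<\kappa\le C\varepsilon$, and $|\chi|\le C\varepsilon$ on $[0,1]$.

Each vertex will receive a *phase* $t_v^+\in[0.4,0.6]$, and we put $t_v^-=t_0-t_v^+$. Mark points on $R_v^\pm$, called *feet*. The first is at distance $t_v^\pm\lambda(v)$ from $v$. The foot following a foot $z$ is at distance $\lambda(z)$ from it, and so has scale $(1-w)\lambda(z)$.

For $|H|\le1$, define $s(H)$ by
$$\big(1+(2-w)s(H)\big)^p=(Z-H)\big(1-(1-w)^p\big).\tag{3.5}$$
Then $s(H)=(p-1)/2+O(w)$. Put $H_v^\pm=\chi(t_v^\pm)+\xi_v$, where $\xi_v$ is chosen below. At each foot $\bar x$ of $R_v^\pm$, attach a new segment of length $s(H_v^\pm)\lambda(\bar x)$. Its free end $x$ is a *tip of $v$*. Set
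$$\eta(x)=\pm H_v^\pm,\qquad f(x)=g(\bar x)+\eta(x)\lambda(\bar x)^p .$$

Order the tips of $v$ by travelling inwards along $R_v^-$ and then outwards along $R_v^+$. We require that
$$f(y)-f(x)=d(x,y)^p\quad\text{whenever }y\text{ is the successor of }x.\tag{3.6}$$
Within one ray, this is exactly (3.5). For the two first tips, the difference between the two sides of (3.6) is continuous in $\xi_v$ and equals $\lambda(v)^p(2\xi_v+O(w))$. So some $\xi_v=O(w)$ makes it vanish, and we fix such a value. In particular $|\eta|\le C\varepsilon$.

**Lemma 3.9.** *For suitable $\varepsilon$ and $w$, the phases can be chosen so that $|f(x)-f(y)|\le d(x,y)^p$ for all tips $x,y$.*

*Proof.* Call a pair *bad* if it violates this inequality.

*Step 1: where bad pairs can occur.* Take distinct tips $x,y$. Let $\lambda_0$ be the largest scale on $[\bar x,\bar y]$. Measure lengths in units of $\lambda_0$ and values of $f$ in units of $\lambda_0^p$. With $D=d(\bar x,\bar y)$, we have $|f(x)-f(y)|\le p^pD+2$. So a bad pair has $D\le D_0$, where $D_0\geq 2$ depends only on $p$.

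For $D\le D_0$, the scale is $1+O(w)$ throughout $[\bar x,\bar y]$. Let $\ell$ be the length of the part on which $g$ decreases as one goes from $\bar y$ to $\bar x$. Then
$$d(x,y)^p-\big(f(x)-f(y)\big)=Q(D)+2p^p\ell-\eta(x)+\eta(y)+O(w).\tag{3.7}$$
Since $Q''\ge2c_0>0$ on $[0,D_0]$, the left side can be negative only if
$$|D-1|\le C\sqrt\varepsilon\quad\text{and}\quad\ell\le C\varepsilon.\tag{3.8}$$
Two tips of one vertex never form a bad pair. Either they are consecutive and (3.6) applies, or $D\ge2-O(w)$.

*Step 2: the inductive choice.* Treat the vertices one at a time, generation by generation. Fix $v$. It suffices to show that the phases $t_v^+$ creating a bad pair with an earlier tip are covered by intervals of total length less than $0.2$.

Let $x$ be a tip of $v$ and $y$ a tip of an earlier vertex $u$. The vertex $u$ is not a descendant of $v$. If the ray of $y$ passes through $v$, its sign is constant from there on, so it shares at most one edge with the ray of $x$. In all cases, $[\bar x,\bar y]$ is $[\bar x,v]\cup[v,\bar y]$ with at most one edge at $v$ removed.

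Suppose that the pair is bad. We may then use $\lambda(v)$ as the unit in (3.7), and
$$D=d(\bar x,v)+d(v,\bar y)+O(w).$$
By (3.8), $x$ is a first tip, so $d(\bar x,v)=t_v^\pm$, and $d(v,\bar y)\le0.7$. Each $y$ therefore excludes phases of total length at most $C\sqrt\varepsilon$.

Let $m$ be the point of the ray of $y$ nearest to $v$. Put $a=d(u,m)$ and $b=d(m,v)\le0.7$. If $a>0$, then $[u,m]\subset[o,v]$. A ray with $a\ge\tau$ and $b\le7\tau$ covers length at least $\tau$ of the part of $[o,v]$ within distance $8\tau$ of $v$. Since each edge lies on at most two rays, for every $\tau>0$,
$$\text{at most 16 rays have }a\ge\tau\text{ and }b\le7\tau.\tag{3.9}$$
A ray has at most two feet within distance $0.7$ of $v$. So the rays with $a\ge0.1$ together exclude length at most $C\sqrt\varepsilon$.

*Step 3: the rays with $a<0.1$.* Now $\lambda(u)=1+O(w)$, and $y$ must be a first tip, with its foot beyond $m$. Write $t=t_v^\pm$ and $t'=t_u^\pm$ for the values belonging to the rays of $x$ and $y$. Then
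$$D=t+t'+b-a+O(w).$$
Each end of $[\bar x,\bar y]$ runs for length at least $\frac14$ along the constant-sign part of the corresponding ray. By the bound on $\ell$ in (3.8), the tip with the larger value of $f$ is on a $+$ ray and the other is on a $-$ ray. So the two $\eta$ terms in (3.7) contribute
$$-\chi(t)-\chi(t')+O(w)=-Q(t_0)-\kappa(t+t'-t_0)+O(w).$$
Using $Q(D)\ge Q(t_0)+\kappa(D-t_0)+c_0(D-t_0)^2$, we find that a bad pair satisfies
$$c_0(D-t_0)^2+\kappa b<\kappa a+C_1w .\tag{3.10}$$

If $\kappa a\ge C_1w$, then $b\le2a$, and $y$ excludes length at most $C\sqrt{\varepsilon a}$. By (3.9), at most 16 such rays have $a\in[2^{-j},2^{1-j})$. Summing over $j\geq 1$ gives total length at most $C\sqrt\varepsilon$.

If $\kappa a<C_1w$, then $d(u,v)\le a+b\le3C_1w/\kappa$. The edges between $u$ and $v$ have length at least $w/2$, so the number of possible $u$ is at most some $M(\varepsilon)$ independent of $w$. By (3.10), each excludes length at most $C\sqrt w$.

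The total excluded length is at most $C\sqrt\varepsilon+CM(\varepsilon)\sqrt w$. Choosing first $\varepsilon$ and then $w$ makes it less than $0.2$. ∎

#### Completing the proof

Fix the parameters and phases given by Lemma 3.9, and let $k$ be large. Consider the rays of the vertices of generation less than $k$. On each, keep the tips whose feet have scale at least $\theta^k$, and also the next one, called *terminal*. A ray starting at generation $j$ keeps at most $k-j+2$ tips, so at most $C2^k$ tips are kept. They span a finite tree.

Let $u$ be a vertex of generation $k$ other than the two constant words. Exactly one $+$ ray and one $-$ ray under consideration pass through $u$. Beyond $u$, they lead by two separate arcs to terminal tips $x_u^+$ and $x_u^-$. These arcs have lengths $\alpha^\pm\le C\theta^k$.

Put $e=|f(x_u^+)-f(x_u^-)|^{1/p}$. Lemma 3.9 gives $e\le\alpha^++\alpha^-$. The predecessor $y$ of $x_u^+$ is kept, and its paths to both terminal tips pass through $u$. By (3.6) and Lemma 3.9,
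$$d(y,x_u^+)=|f(x_u^+)-f(y)|^{1/p}\le e+d(y,x_u^-).$$
Thus $\alpha^+-\alpha^-\le e$. The successor of $x_u^-$ gives $\alpha^--\alpha^+\le e$ in the same way.

We can therefore glue the two arcs along their initial segments of length $(\alpha^++\alpha^--e)/2$. This makes $d(x_u^+,x_u^-)=e$ and changes no other distance between tips. Do this for every $u$, and call the resulting tree $X_k$.

Let $\Gamma_k$ consist of the pairs $(x,x)$ for all kept tips, and the pairs $(x_u^+,x_u^-)$ for which $f(x_u^+)>f(x_u^-)$. It has the potentials $(f,-f)$, extended by $-\infty$. Moreover,
$$\#\Gamma_k\le C2^k,\qquad|\Gamma_k|\le C\theta^k .$$

List the vertices of generation $k$ lexicographically, with $+$ before $-$. Two consecutive ones have the form $u=v{+}{-}\cdots{-}$ and $u'=v{-}{+}\cdots{+}$. The kept tips of $v$, in their order, lead from $x_u^-$ to $x_{u'}^+$. Inserting the steps from $x_u^+$ to $x_u^-$ gives one sequence from $a_k=x^-_{+\cdots+}$ to $b_k=x^+_{-\cdots-}$.

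Let $(\varphi,\psi)$ be any potentials of $\Gamma_k$. Then $\psi=-\varphi$ on the tips. At each step $x\to y$ of the sequence, either $f(y)-f(x)=d(x,y)^p$ or $(x,y)\in\Gamma_k$. In both cases $\varphi(y)-\varphi(x)\le f(y)-f(x)$. Summing, we get, as $k\to\infty$,
$$\varphi(a_k)-\varphi(b_k)\ge f(a_k)-f(b_k)=2Z+o(1),\qquad d(a_k,b_k)=2/w+o(1).$$
So the Lipschitz constant of $\varphi$ is at least $p^{p-1}-o(1)$. By Theorem 3.1, $\rho(\Gamma_k)$ is bounded away from zero, in any proper geodesic space containing $X_k$ isometrically.

Dilate $X_k$ by the factor $(C\theta^k)^{-1}$ and rescale $f$ accordingly. Then $|\Gamma_k|\le1$ and $\rho(\Gamma_k)\gtrsim\theta^{-k}$. For large $k$ this gives the claimed bound with any $\beta<\log_2(1/\theta)$, and $\#\Gamma_k\to\infty$ by Theorem 3.2.

Finally, attach the dilated trees to a half-line, at points tending to infinity. Space them so far apart that $|f(x)-f(y)|\le d(x,y)^p$ also holds for tips of different trees. The resulting tree is proper, and $\bigcup_k\Gamma_k$ is countable, closed and cyclically monotone. Any probability measure with this support is an optimal plan with $|\pi|\le1$ and $\rho(\pi)=\infty$. ∎

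## 4. Proofs of the results of Section 2

• *Proof of Theorem 2.1(a).* Let $\omega$ be a subgradient. Adding a multiple of the total mass of the first marginal, we may assume that $\omega(\mu,\nu)=\mathcal T(\mu,\nu)$. Then $\omega\le\mathcal T$ on pairs of probability measures. Hence
$$S(\gamma)=\int c\,d\gamma-\omega(T\gamma)$$
is a positive linear form on $\mathcal M_c$.

By a classical argument, $S(\gamma)\le K\|\gamma\|$ for some $K$ and all $\gamma\ge0$. Otherwise there would be $\gamma_n\ge0$ with $\|\gamma_n\|\le2^{-n}$ and $S(\gamma_n)\ge n$, and $S(\sum\gamma_n)$ would be at least every integer. If $T\gamma=(\mu,\nu)$, then
$$\int c\,d\gamma-\mathcal T(\mu,\nu)=S(\gamma)\ge-S(\gamma^-)\ge-K\|\gamma^-\|,$$
which is (2.1).

Conversely, assume (2.1). The functional $N(\gamma)=\int c\,d\gamma+K\|\gamma^-\|$ is sublinear. For $\gamma_0\in\ker T$ and $t\in\mathbb R$, we have $N(t\pi+\gamma_0)\ge t\,\mathcal T(\mu,\nu)$. For $t>0$ this is (2.1). For $t\le0$ it follows from $N(\pi+\gamma_0)\le N(t\pi+\gamma_0)+(1-t)N(\pi)$.

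By the Hahn–Banach theorem, the form $t\pi+\gamma_0\mapsto t\,\mathcal T(\mu,\nu)$ extends to a linear form on $\mathcal M_c$ dominated by $N$. It vanishes on $\ker T$, so it can be written $\omega\circ T$. For $\gamma\ge0$ we get $\omega(T\gamma)\le\int c\,d\gamma$, with equality at $\pi$. Thus $\omega$ is a subgradient.

• *Proof of Theorem 2.1(b).* Assume (2.2), and let $\gamma\in\mathcal M_c$ have marginals $\mu,\nu$. As in [ST], truncate $\varphi$ and $\psi$ at $\pm n$. The truncations satisfy $|\varphi_n\oplus\psi_n|\le|\varphi\oplus\psi|$, and $\varphi_n\oplus\psi_n$ has the same integral under $\gamma$ and $\pi$. Dominated convergence gives $\int\varphi\oplus\psi\,d\gamma=\int c\,d\pi$. Therefore
$$\int c\,d\gamma-\int c\,d\pi=\int(c-\varphi\oplus\psi)\,d\gamma\ge-K\|\gamma^-\| .$$

Now assume (2.1), and put $\Gamma=\operatorname{supp}\pi$. We adapt the Rockafellar–Rüschendorf construction. Form a directed graph on $A\sqcup B$. The arc $b\to a$ has weight $c(a,b)$, and the arc $a\to b$ has weight
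$$-c(a,b)+K(1+c(a,b))\mathbf 1_{(a,b)\notin\Gamma}.$$

We claim that every cycle $a_1\to b_1\to a_2\to\dots\to b_n\to a_1$ has nonnegative weight. If $(a_i,b_i)\in\Gamma$, let $\pi_i$ be the normalized restriction of $\pi$ to a small neighbourhood of this point. Otherwise let $\pi_i$ be the Dirac mass there. With indices taken modulo $n$, the measure
$$\gamma=\pi+t\sum_i\big((\pi_{i+1})_A\otimes(\pi_i)_B-\pi_i\big)$$
lies in $\mathcal M_c$ and has marginals $\mu,\nu$. For small $t>0$, we have $\gamma^-\le t\sum_{(a_i,b_i)\notin\Gamma}\pi_i$. Apply (2.1), divide by $t$, and shrink the neighbourhoods. The claim follows by continuity of $c$.

Let $u(z)$ be the infimum of the weights of the paths from a fixed vertex to $z$. It is finite, because the graph is strongly connected and has no negative cycle. The functions $\varphi=u|_A$ and $\psi=-u|_B$ are potentials of $\Gamma$ satisfying (2.2).

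Replace $\psi$ by the conjugate of $\varphi$, and then $\varphi$ by the conjugate of $\psi$. This can only increase $\varphi\oplus\psi$, keeps it below $c$, and makes both functions upper semicontinuous. ∎

*Proof of Proposition 2.2.* For necessity, take the potentials of the Dirac plan at $(a,b)$ and write
$$c(a,b)=\varphi\oplus\psi(a,b')-\varphi\oplus\psi(a',b')+\varphi\oplus\psi(a',b).$$
For sufficiency, conjugate potentials satisfy
$$\varphi(a')+\psi(b')=\inf_{a,b}\,[c(a',b)+c(a,b')-\varphi(a)-\psi(b)]\ge\inf_{a,b}\,[c(a',b)+c(a,b')-c(a,b)],$$
and the last term is at least $-c(a',b')$. ∎

## Appendix A. A reminder about cyclical monotonicity

Let $c\ge0$ be finite and continuous. A set $\Gamma$ is *cyclically monotone* if no permutation of the second coordinates of finitely many of its pairs lowers their total cost. We use two standard facts; see [Ru], [ST] and [Vi, Theorem 5.10].

1. A plan of finite cost is optimal if and only if its support is cyclically monotone.
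2. A nonempty set is cyclically monotone if and only if it has potentials. These can be chosen *conjugate*, meaning that $\varphi=\inf_b[c(\cdot,b)-\psi(b)]$ and $\psi=\inf_a[c(a,\cdot)-\varphi(a)]$.

## Appendix B. Detours in geodesic spaces

A geodesic space is *$\delta$-hyperbolic* if each side of every geodesic triangle lies within distance $\delta$ of the union of the other two. It is a *quasi-tree* if it is quasi-isometric to a simplicial tree. Quasi-trees are hyperbolic. An *$r$-detour* is a path joining the ends of a geodesic and avoiding $B(z,r)$, for some point $z$ of that geodesic.

**Proposition B.1.**

(a) *$X$ is a quasi-tree if and only if it has no $r$-detour for large $r$.*

(b) *If $X$ is not hyperbolic, it has $r$-detours of length at most $20r$ with $r$ arbitrarily large.*

Part (a) is Manning's bottleneck criterion [Ma], in the form given in [Ke, Corollary 2.22]. Part (b) is a version of Bonk's criterion [Bo], and we include the usual argument.

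*Proof of (b).* Suppose that there is no such detour with $r>r_0$. Let $\alpha$ be a path each of whose subpaths has length at most three times the distance between its ends. Let $\gamma$ be a geodesic with the same ends as $\alpha$.

Choose $z\in\gamma$ at maximal distance $r$ from $\alpha$. From $z$, move a distance $2r$ along $\gamma$ in each direction, stopping at an endpoint if necessary. Join the two points reached to nearest points of $\alpha$, and join these along $\alpha$. This is an $r$-detour of length at most $r+18r+r$. Hence $r\le r_0$.

A point $v$ of $\alpha$ cuts it into two parts. By connectedness, some point of $\gamma$ is within $r_0$ of both. So $v$ lies on a subpath of length at most $6r_0$ whose ends are within $r_0$ of $\gamma$, and $d(v,\gamma)\le7r_0$.

Given a triangle $x,y,u$, let $m\in[x,y]$ be nearest to $u$. The paths $[u,m]\cup[m,x]$ and $[u,m]\cup[m,y]$ both have the property required of $\alpha$. Thus $[x,y]$ lies within $7r_0$ of $[u,x]\cup[u,y]$, and $X$ is hyperbolic. ∎
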